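# A SHORT PROOF OF HUBER'S THEOREM ON FISHER INFORMATION AND SPLINE INTERPOLATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let a distribution function be prescribed at $k\ge 2$ points, the first two values being distinct, and likewise the last two. Huber proved that exactly one interpolant has least Fisher information, and characterized it as a spline. We give a short proof of the whole theorem. The spline comes from one application of Lagrange's rule to the square root of the density. Its minimality, its uniqueness and the value of the minimum come from completing a square.

*AMS subject classifications.* Primary 62G05; Secondary 41A15.
*Key words and phrases.* Fisher information, splines, Lagrange multipliers, Picone identity.

**Problem.** Among the distribution functions with $F(\xi_i)=t_i$, $i=1,\dots,k$, find one for which
$$I(F)=\int (f'/f)^2 f\,dx$$
is least. Here $f=F'$, we read $f'/f$ as $0$ where $f=0$, and $I(F)=\infty$ unless $F$ has a locally absolutely continuous density. (The definition of $I$ by a supremum, used in [5], is equivalent; see [4].)

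The question goes back to Tukey and was settled by Huber [5]. To state the answer, let
$$-\infty=\xi_0<\xi_1<\dots<\xi_k<\xi_{k+1}=\infty,\qquad 0=t_0\le t_1\le\dots\le t_{k+1}=1,$$
and suppose throughout that
$$k\ge2,\qquad t_1<t_2,\qquad t_{k-1}<t_k. \tag{1}$$
We call $J_i=(\xi_i,\xi_{i+1})$ a *cell* and $p_i=t_{i+1}-t_i$ its *mass*. Let $Z$ be the union of the closures of the cells of mass zero, and let $\Omega=\mathbb R\setminus Z$. Consider the following conditions on a distribution function $F_0$.

(i) $F_0(\xi_i)=t_i$ for $i=0,\dots,k+1$.

(ii) $F_0\in C^2(\mathbb R)$.

(iii) The density $f_0$ is positive on $\Omega$ and zero on $Z$.

(iv) On each cell $J_i$ of positive mass, $u=f_0^{1/2}$ satisfies $u''=\lambda_i u$ for some constant $\lambda_i$.

Thus, with $\omega=|\lambda_i|^{1/2}$, the function $u$ is a linear combination of $e^{\pm\omega x}$, of $1$ and $x$, or of $\cos\omega x$ and $\sin\omega x$, according as $\lambda_i$ is positive, zero or negative. (The explicit formulas in [5] have $\lambda_i$ or $|\lambda_i|$ where $\omega$ is meant.) We put $\lambda_i=0$ if $p_i=0$, and write $\lambda$ for the step function equal to $\lambda_i$ on $J_i$.

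**Theorem** (Huber). *Under* (1), *exactly one $F_0$ satisfies* (i) *to* (iv). *It is the only minimizer of $I$ among the distribution functions through the given points, and*
$$I(F_0)=-4\sum_{i=0}^k p_i\lambda_i .$$

The proof in [5] obtains a minimizer by vague compactness and its uniqueness from the second variation of $I$. It then solves a boundary problem on each cell, and uses separate perturbation arguments to match derivatives at the knots, to exclude zeros and to treat the tails. We instead vary $f^{1/2}$ on all cells at once. A single linear differential equation results, from which the matching, the positivity and the tail masses can be read off.

The ingredients are not new. The square root substitution is used by Good and Gaskins [3], and in a Sobolev space setting by de Montricher, Tapia and Thompson [1], for penalized likelihood. Its link with the Schrödinger equation is discussed in [6]. Huber [5] already lets tail mass escape in order to gain compactness, and equation (5) below is implicit in his first variation. Completing the square is the classical device of Legendre, Jacobi and Picone [9]. Related results in density functional theory, on piecewise constant potentials producing prescribed cell masses, are due to Lammert [7] and Garrigue [2]; the latter explicitly views the potential as a Lagrange multiplier. No theorem of these works is used below.

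Apart from uniqueness for linear differential equations, we need two textbook facts.

(a) A bounded sequence in $H^1(\mathbb R)$ has a subsequence converging weakly and locally uniformly, and $\int u'^2$ is weakly lower semicontinuous. If $u\in H^1$, then $|u|\in H^1$, with the same value of $\int u'^2$.

(b) *Lagrange's rule* ([8], Section 9.3). Let $E$ and finitely many $Q_i$ be real $C^1$ functions on a Hilbert space. If $u$ is a local minimizer of $E$ subject to $Q_i=p_i$, and the differentials $dQ_i(u)$ are linearly independent, then $dE(u)+\sum\lambda_i\,dQ_i(u)=0$ for some real $\lambda_i$.

The hypothesis (1) enters only through the following observation:
$$\text{every component of }\Omega\text{ contains a bounded cell of positive mass.} \tag{2}$$
Indeed, a component containing $J_0$ also contains $J_1$, and one containing $J_k$ also contains $J_{k-1}$.

The spline will be constructed from an auxiliary problem in which the two tail conditions are relaxed.

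**Problem A.** Let $H$ be the Hilbert space of those $u\in H^1(\mathbb R)$ which vanish on $Z$, and put $Q_i(u)=\int_{J_i}u^2\,dx$. Minimize $E(u)=\int u'^2\,dx$ over $H$ subject to
$$Q_i(u)=p_i\quad(0<i<k),\qquad Q_0(u)\le p_0,\qquad Q_k(u)\le p_k. \tag{3}$$

**Lemma 1.** *Problem A has a solution $u\ge0$, and $F_0(x)=\int_{-\infty}^x u^2$ satisfies* (i) *to* (iv).

PROOF. A sum of smooth bumps satisfies (3). Since (3) implies $\int u^2\le1$, a minimizing sequence is bounded in $H^1$. Take a limit as in (a). It lies in $H$ and satisfies (3), by uniform convergence on the bounded cells and Fatou's lemma on the other two. It is therefore a minimizer, and so is its absolute value, which we call $u$.

*The equation.* Let $A=\{i: Q_i(u)=p_i>0\}$. Each constraint with $i\notin A$ either holds on all of $H$ or is a strict inequality at $u$. Hence $u$ is a local minimizer subject only to the equalities with $i\in A$. Their differentials $\varphi\mapsto2\int_{J_i}u\varphi$ are independent, as one sees by testing with $\varphi$ supported in a single cell. By (b) there is a step function $\lambda$, with $\lambda_i=0$ for $i\notin A$, such that
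$$\int (u'\varphi'+\lambda u\varphi)\,dx=0\qquad\text{for all }\varphi\in H .$$
In particular $u''=\lambda u$ on $\Omega$ in the sense of distributions. As $\lambda u$ is bounded, $u$ is continuously differentiable throughout $\Omega$, knots included, and solves the equation classically in each cell. This will give (iv).

*Positivity.* Suppose $u(x)=0$ at some $x\in\Omega$. Then $u'(x)=0$, because $u\ge0$. Uniqueness for the initial value problem, applied from cell to cell, makes $u$ vanish on the whole component of $x$. This contradicts (2) and (3), and (iii) follows.

*The tails.* Let $i\in\{0,k\}$ and $p_i>0$. On the half-line $J_i$ the function $u$ is positive and square integrable, so it is not affine. Hence $\lambda_i\ne0$, which forces $i\in A$. Thus equality holds everywhere in (3), and this is (i).

*Smoothness.* The continuous function $f_0=u^2$ is $C^1$ on $\Omega$ and zero on $Z$. At a finite endpoint of a component of $\Omega$ we have $u\to0$, while $u'$ stays bounded since $u''$ does. So $f_0'=2uu'\to0$ there, and (ii) holds. ∎

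**Lemma 2.** *Let $F_0$ be any distribution function satisfying* (i) *to* (iv). *Then $I(F_0)<\infty$, and every distribution function $F$ through the given points with $I(F)<\infty$ satisfies*
$$I(F)=-4\sum_{i=0}^k p_i\lambda_i+\int_\Omega\Big(\frac{f'}{f}-\frac{f_0'}{f_0}\Big)^2f\,dx. \tag{4}$$

PROOF. Put $u=f_0^{1/2}$. On an unbounded cell in $\Omega$, square integrability forces $\lambda_i>0$ and $u=c\exp(-\lambda_i^{1/2}|\,x-\xi\,|)$, where $\xi$ is the finite end of the cell. On the bounded cells $u'$ is bounded. Hence $I(F_0)=4\int_\Omega u'^2<\infty$.

The function $\psi=f_0'/f_0=2u'/u$ is continuous on $\Omega$ by (ii) and (iii). By (iv) it satisfies
$$2\psi'+\psi^2=4\lambda \tag{5}$$
between the knots, so it is locally Lipschitz on $\Omega$. Since $f'=0$ a.e. where $f=0$, expanding the square gives
$$(f'/f-\psi)^2f=(f'/f)^2f+4\lambda f-2(\psi f)'\qquad\text{a.e. on }\Omega. \tag{6}$$

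We claim that each end of each component of $\Omega$ is approached by a sequence along which $\psi f\to0$. At an infinite end this is clear, since $\psi$ is eventually constant and $f$ is integrable.

Let $a$ be a finite end, say a left one. Both $u$ and $f$ vanish on $Z$, and so at $a$. To the right of $a$, $u$ is a nonzero solution of $u''=\lambda_iu$. Its zero at $a$ is therefore simple, and $\psi(x)=O(1/(x-a))$. With $m=\max_{[a,x]}f$, the Schwarz inequality gives
$$m^2\le\Big(\int_a^x|f'|\Big)^2\le m\,(x-a)\int_a^x(f'/f)^2f .$$
Thus $f(x)\le m=o(x-a)$, and the claim follows.

Now integrate (6) over compact intervals exhausting a component, with endpoints taken from these sequences, and add over the components. The left side converges monotonically, and the last term on the right disappears in the limit. Since $f=0$ on $Z$ and $\int_{J_i}f=p_i$, we obtain (4). ∎

The theorem is now immediate. Lemma 1 supplies an $F_0$ with properties (i) to (iv). For any such $F_0$, taking $F=F_0$ in (4) gives $I(F_0)=-4\sum p_i\lambda_i$, and (4) then shows that $I(F)\ge I(F_0)$ for every interpolant $F$. Equality requires $f'=\psi f$, that is $(f/f_0)'=0$, a.e. on $\Omega$. In that case $f/f_0$ is constant on each component. The constant is $1$, because $F$ and $F_0$ give the component the same positive mass. So every $F_0$ satisfying (i) to (iv) is the unique minimizer, and in particular there is only one such $F_0$. ∎

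We close with two remarks. First, Huber also admits competitors with mass at $\pm\infty$. For these, the same integration of (6) adds $4\lambda_0F(-\infty)+4\lambda_k(1-F(\infty))$ to the right side of (4). This term is positive whenever mass is lost, so $F_0$ remains the unique minimizer in the larger class.

Second, for $k\ge2$ the condition (2), which is all that the proof used, is also necessary for a minimizing distribution function to exist. If it fails, then by symmetry we may suppose $0<t_1=t_2$. Any interpolant of finite information then has $f(\xi_1)=0$. Replacing $f(x)$ on $J_0$ by $sf(\xi_1+s(x-\xi_1))$, with $0<s<1$, preserves the constraints and multiplies the positive contribution of $J_0$ to $I(F)$ by $s^2$.
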